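\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\bb}{\bm\beta}

\title{A Short Proof of the Recovery Guarantee\\ for Distributed Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large corrupted dataset can be fitted one mini-batch at a time, provided that the resulting estimates are combined robustly. Zhang, Zhao, Boedihardjo, and Lu proposed such a combination, and their main theorem bounds its error by $5\epsilon$, where $\epsilon$ is the error on a lightly corrupted batch. This paper proves that theorem, with the same hypotheses and constant, from a majority count, a change of one coordinate, and the triangle inequality. The proof relies on no outside result, and it avoids a false step in the original argument. It also covers the online algorithm, giving the bound $5\epsilon$ whenever at least half of the stored estimates remain accurate. When the incoming batch is unrestricted and the number of stored estimates is odd, the published online bound can fail, and we prove the bound $7\epsilon$ in its place. Explicit examples show that both constants are optimal.
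\end{abstract}

\section{Introduction}

When a regression dataset does not fit in memory, it is natural to split it into $m$ mini-batches and estimate the coefficients on each. An adversary can then concentrate the corruption on some batches and make their estimates useless. The \textit{DRLR} algorithm of Zhang et al.~\cite{zhang} responds by choosing a \emph{pivot} estimate, keeping the $\tilde m=\lfloor m/2\rfloor+1$ estimates nearest to it, and returning their geometric median. Suppose that a single batch is fitted within error $\epsilon$ whenever its corruption ratio is at most $\gamma_0$. Their main theorem \cite[Theorem 4]{zhang} states that \textit{DRLR} has error at most $5\epsilon$ when the overall ratio is $\gamma_0/2$. For the online variant \textit{ORLR}, they state the bound $5\epsilon+4\epsilon/\tilde m$ \cite[Theorem 5]{zhang}.

A proof has to deal with three difficulties. 1) \textbf{Few accurate estimates among those kept.} The selected set may contain only one accurate estimate, so the resistance of the median to a minority of outliers does not help. 2) \textbf{Radius versus diameter.} The selected estimates lie within $2\epsilon$ of the pivot. The original proof takes them to lie within $2\epsilon$ of each other, but they can be almost $4\epsilon$ apart. 3) \textbf{Loss of the majority.} An online update may exchange an accurate estimate for a corrupted one.

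The first two difficulties disappear once we observe that the median cannot leave the ball around the pivot. The third is handled by observing that updates never increase the radius of this ball. The paper makes three contributions.

\begin{itemize}
\item \textbf{Shortening the proof of the main theorem.} The whole argument is Lemma~\ref{lem:ball} and Theorem~\ref{thm:drlr}. It needs no averaged inequalities, derivatives, or convex hulls.
\item \textbf{Correcting the online guarantee.} The same argument improves the online bound to $5\epsilon$ if $m$ is even or if the corruption budget includes the new batch. In general the bound after one update is $7\epsilon$.
\item \textbf{Showing that nothing is lost.} Neither constant can be lowered, and the one Euclidean step of the proof cannot be replaced by triangle inequalities.
\end{itemize}

Section~\ref{sec:related} credits earlier ideas and compares proofs. Sections~\ref{sec:problem} and~\ref{sec:method} state the hypotheses and the algorithms. The proofs are in Section~\ref{sec:analysis}, the examples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

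\section{Related Work}\label{sec:related}

Two lines of work bear on the proof.

\textbf{Selection by a majority ball:} The pivot rule goes back to Nemirovski and Yudin~\cite{ny}. Hsu and Sabato \cite[Proposition 8]{hs} showed that if a majority of the estimates are $\epsilon$-accurate, then the pivot has radius at most $2\epsilon$ and error at most $3\epsilon$. Our radius bound and our intersection of two majorities are their argument, written out again. Yi et al.~\cite{yi} analyze the same kind of selection followed by a mean. The count of accurate batches is Markov's inequality, as in \cite[Lemma 2]{zhang}. Zhang et al.\ also suggest measuring the error through the pivot when they discuss their first figure, but their proof takes a different route.

\textbf{Location of the geometric median:} Minsker~\cite{minsker} bounded the error of the geometric median of all the estimates, and Feng et al.~\cite{feng} applied this bound to corrupted mini-batches. Its constant diverges as the fraction of bad estimates tends to $1/2$, so it does not give the present theorem. Minsker also notes that a Euclidean median lies in the convex hull of its points \cite[Remark 2.1]{minsker}. Combining that remark with the result of Hsu and Sabato is the shortest correct route to $5\epsilon$ that we can assemble from the literature, although we have not seen it written down. That route computes directional derivatives, treats a median at a data point separately, and derives a convex combination from the stationarity equation. Our proof keeps its majority argument and replaces all of these steps by lowering one coordinate. The underlying idea, moving a point closer to all the data at once, is the classical dominance argument of location theory~\cite{wh}. We claim only the streamlined proof, the online correction, and the examples.

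\section{Problem Formulation}\label{sec:problem}

Batch $i$ consists of a matrix $X^{(i)}\in\mathbb R^{d\times n}$ and responses
\[
\bm y^{(i)}=[X^{(i)}]^T\bb_*+\bm u^{(i)}+\bm\varepsilon^{(i)},
\]
where $\bb_*$ is the unknown coefficient vector, $\bm u^{(i)}$ is adversarial, and $\bm\varepsilon^{(i)}$ is dense noise. Its corruption ratio is $\gamma_i=\lVert\bm u^{(i)}\rVert_0/n$. A single-batch solver returns an estimate $\bb^{(i)}\in\mathbb R^d$. We call the batch and its estimate \emph{accurate} if $\norm{\bb^{(i)}-\bb_*}\le\epsilon$. The hypotheses are those of~\cite{zhang}:
\begin{itemize}
\item[(A1)] Every batch with $\gamma_i\le\gamma_0$ is accurate.
\item[(A2)] The overall ratio satisfies $\frac1m\sum_{i=1}^m\gamma_i\le\gamma_0/2$.
\end{itemize}

Hypothesis (A1) is the supposition by which \cite{zhang} introduces the parameters $\gamma_0$ and $\epsilon$ of its main theorem. The solver there is \textit{HRR}, which returns a least-squares fit on an adaptively chosen subset of the batch. The convergence of \textit{HRR} \cite[Theorem 1]{zhang} is a separate question, and we neither use nor reprove that result. Our bounds hold for every solver satisfying (A1).

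\section{Methodology}\label{sec:method}

This section restates the two algorithms of~\cite{zhang}. The $m$ batches whose estimates are currently stored form the \emph{window}. A \emph{majority} is a set of at least $\tilde m=\lfloor m/2\rfloor+1$ of them.

\subsection{Distributed Robust Regression}

\begin{definition}[\textbf{Pivot Batch}]
The radius of batch $i$ is the $\tilde m$-th smallest of the $m$ distances $\norm{\bb^{(i)}-\bb^{(j)}}$, including $j=i$. The pivot $p$ is a batch of least radius, and $r$ denotes its radius.
\end{definition}

\begin{definition}[\textbf{Dominating Set}]
The set $\Psi$ consists of the $\tilde m$ batches whose estimates are nearest to $\bb^{(p)}$. Thus $\norm{\bb^{(i)}-\bb^{(p)}}\le r$ for all $i\in\Psi$.
\end{definition}

\begin{definition}[\textbf{Robust Consolidation}]
The output $\hat\bb$ of DRLR is any minimizer of $\sum_{i\in\Psi}\norm{\bb^{(i)}-\bb}$ over $\bb\in\mathbb R^d$.
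\end{definition}

Ties may be broken arbitrarily. We may assume $p\in\Psi$, because the nearest member of $\Psi$ has the same estimate as $p$ and can be named the pivot instead.

\subsection{Online Robust Regression}

When a new batch arrives, \textit{ORLR} discards the oldest batch outside $\Psi$ and adds the new one to the window. It then recomputes $p$, $\Psi$, and $\hat\bb$ by the definitions above.

\section{Theoretical Recovery Analysis}\label{sec:analysis}

Lemma~\ref{lem:ball} locates the output relative to the pivot. The main theorem follows as Theorem~\ref{thm:drlr}, and Theorem~\ref{thm:orlr} treats the online algorithm.

\begin{lemma}\label{lem:ball}
In every window, $\norm{\hat\bb-\bb^{(p)}}\le r$.
\end{lemma}
\begin{proof}
Choose orthonormal coordinates with origin $\bb^{(p)}$ in which $\hat\bb=(a,0,\dots,0)$ and $a\ge0$. Every estimate in $\Psi$ has first coordinate at most $r$. If $a>r$, lowering $a$ to $r$ brings $\hat\bb$ strictly closer to each of them, contradicting its minimality.
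\end{proof}

\begin{theorem}[\textbf{DRLR Recovery Property}]\label{thm:drlr}
Under (A1) and (A2), the output of DRLR satisfies $\norm{\hat\bb-\bb_*}\le5\epsilon$.
\end{theorem}
\begin{proof}
By (A2), fewer than half of the batches have $\gamma_i>\gamma_0$, so by (A1) the accurate batches form a majority. Their estimates lie within $2\epsilon$ of one another, so each has radius at most $2\epsilon$, and hence $r\le2\epsilon$. Two majorities intersect, so $\Psi$ contains an accurate batch $k$. By Lemma~\ref{lem:ball},
\begin{align}
\norm{\hat\bb-\bb_*}
&\le\norm{\hat\bb-\bb^{(p)}}+\norm{\bb^{(p)}-\bb^{(k)}}\notag\\
&\qquad+\norm{\bb^{(k)}-\bb_*}\notag\\
&\le 2r+\norm{\bb^{(k)}-\bb_*}\label{eq:chain}\\
&\le5\epsilon.\notag
\end{align}
\end{proof}

Inequality \eqref{eq:chain} holds in every window and for every $k\in\Psi$, so it also applies after online updates.

\begin{theorem}[\textbf{ORLR Recovery Property}]\label{thm:orlr}
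Assume (A1), and suppose that a majority of the initial window is accurate, as it is under (A2).
\begin{enumerate}
\item After any number of updates, $\norm{\hat\bb-\bb_*}\le5\epsilon$ whenever the current window has at least $m/2$ accurate batches.
\item This condition holds after one update if $m$ is even. It also holds if the new window, or all $m+1$ batches together, have corruption ratio at most $\gamma_0/2$.
\item After one update with an arbitrary batch, $\norm{\hat\bb-\bb_*}\le7\epsilon$ for every $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Initially $r\le2\epsilon$, as above. An update keeps all of $\Psi$, so the old pivot has radius at most $r$ in the new window. Hence $r$ never increases, and $r\le2\epsilon$ throughout.

1) The majority $\Psi$ meets every set of at least $m/2$ batches in the window. Apply \eqref{eq:chain} with an accurate $k\in\Psi$.

2) At least $\tilde m-1=\lfloor m/2\rfloor$ accurate batches survive the update, which settles even $m$. Under either condition on the ratio, fewer than $(m+1)/2$ batches of the new window are inaccurate, and therefore at most $m/2$ are.

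3) The new window has a majority within $3\epsilon$ of $\bb_*$. Indeed, if the old pivot is accurate, the old dominating set is such a majority. Otherwise, take $\tilde m-1$ surviving accurate batches together with the old pivot, which is within $2\epsilon$ of an accurate member of the old dominating set. The new dominating set meets this majority in some batch $k$, and \eqref{eq:chain} gives $4\epsilon+3\epsilon$.
\end{proof}

The statement of \cite[Theorem 5]{zhang} does not say whether the corruption budget covers the incoming batch. If it does, parts 1 and 2 prove that theorem and remove its term $4\epsilon/\tilde m$. If it does not, they still do so for even $m$, but the general statement is false, as Section~\ref{sec:online-example} shows.

\section{Worst-Case Examples}\label{sec:examples}

The examples in this section are exact calculations, and the proofs above do not depend on them. Throughout, $\bb_*=\bm0$, $\epsilon=1$, and $1<g<h<2$.

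\subsection{Distributed Recovery}

Take $d=1$ and $m=9$, so that $\tilde m=5$, with the following estimates.
\begin{center}\small
\begin{tabular}{lcccc}
\toprule
Estimate & $-1$ & $1$ & $1{+}h$ & $1{+}2h$\\
\midrule
Copies & 4 & 1 & 1 & 3\\
Radius & $2$ & $2$ & $h$ & $2h$\\
\bottomrule
\end{tabular}
\end{center}
Five estimates are accurate. The pivot is $1+h$, the dominating set consists of the five positive estimates, and its median is $1+2h$. Letting $h\to2$ shows that the constant $5$ is optimal. The dominating set has diameter $2h>2\epsilon$, contrary to the pairwise bound asserted in the proof of \cite[Theorem 4]{zhang}.

\subsection{Online Recovery}\label{sec:online-example}

Again take $d=1$ and $m=9$. Let the oldest estimate be $-1$ and the incoming estimate be $1+h+2g$.
\begin{center}\footnotesize
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lccccc}
\toprule
Estimate & $-1$ & $1$ & $1{+}h$ & $1{+}h{+}g$ & $1{+}h{+}2g$\\
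\midrule
Copies before & 2 & 3 & 1 & 1 & 2\\
Radius before & $2$ & $2$ & $h$ & $h{+}g$ & $h{+}2g$\\
\midrule
Copies after & 1 & 3 & 1 & 1 & 3\\
Radius after & $2{+}h$ & $2$ & $h$ & $g$ & $2g$\\
\bottomrule
\end{tabular}
\end{center}
Before the update, five estimates are accurate, the pivot is $1+h$, and $\Psi$ holds $1,1,1,1+h,1+h+g$. A copy of $-1$ is therefore discarded. After the update, the pivot is $1+h+g$, the dominating set holds the five largest estimates, and the output is $1+h+2g$. For $g=1.8$ and $h=1.9$, the error is $6.5$, whereas $5\epsilon+4\epsilon/\tilde m=5.8$. Letting $g,h\to2$ shows that the constant $7$ is optimal.

Both examples arise from regression data. If all covariates of a batch equal $1$ and all its responses equal $b$, least squares on any nonempty subset returns $b$, and so does \textit{HRR}. Attribute the responses to dense noise when $b=\pm1$, so that $\gamma_i=0$, and to corruption otherwise, so that $\gamma_i=1$. With $\gamma_0=8/9$, (A1) holds for all these batches and (A2) holds for the initial window.

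\subsection{Necessity of the Euclidean Step}

Measure all distances in the $\ell_1$ norm on $\mathbb R^6$, with standard basis $\bm e_0,\dots,\bm e_5$, and put $\bm v=\bm e_1+\dots+\bm e_5$. Take $m=13$ estimates: six copies of $-\bm e_0$, one of $\bm e_0$, one of $\bm q=(1+h)\bm e_0$, and the five points
\[
\bm q+\tfrac h4(\bm v-\bm e_j),\qquad j=1,\dots,5.
\]
Seven estimates are accurate, and the four types have radii $2$, $2$, $h$, and $2h$. The pivot is thus $\bm q$, and $\Psi$ omits exactly the copies of $-\bm e_0$. The sum of $\ell_1$ distances is minimized by the coordinatewise median $\bm q+\frac h4\bm v$. Its error is $1+9h/4$, which exceeds $5$ at $h=1.9$. Hence no argument valid in every norm can prove Theorem~\ref{thm:drlr}, and the original proof cannot be repaired by triangle inequalities alone.

\section{Conclusion}\label{sec:conclusion}

The $5\epsilon$ guarantee for \textit{DRLR} follows by passing from the output to the pivot, from the pivot to an accurate estimate, and from there to the true coefficients. These steps cost at most $2\epsilon$, $2\epsilon$, and $\epsilon$, and their sum cannot be improved. Since online updates never increase the pivot radius, the same bound holds for \textit{ORLR} whenever at least half of the window is accurate. After one unrestricted update, the optimal general bound is $7\epsilon$.

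\end{document}
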